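\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage[colorlinks,linkcolor=red,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\nn}[2]{|\!|\!|#1|\!|\!|_{#2}}

\begin{document}

\title{Convergence of Variance-Reduced Trust-Region Optimization\\
by the Triangle Inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\section{Introduction}\label{sec:1}

We give a short proof of Zheng's global convergence theorem for TR-SVR
\cite[Theorem 5.5]{zheng}, a trust-region method driven by variance-reduced
stochastic gradients. The theorem bounds the average expected squared gradient
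norm after $(K+1)S$ steps by the initial objective gap divided by
$(K+1)S\Lambda_{\min}$. We obtain the same constant $\Lambda_{\min}$ over the
whole admissible range of parameters.

The idea is to sum over the run before estimating the variance. Measure the
displacements from the reference points in a single mean-square norm, taken over
all outer iterations and over the inner iterations up to $n$. Passing from $n$ to
$n+1$ amounts to adding one step to every displacement. One triangle inequality
therefore controls the total variance by the total squared gradient. This uses
neither function values nor a restriction on the step size, and it leaves only
the objective itself to be telescoped.

As a result, there is no Lyapunov function to construct and no cancellation
between its terms to arrange. The weights and the free parameter that define
$\Lambda_{\min}$ play no part in our two lemmas. They appear at the end, in a
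comparison of two scalar sequences, because the theorem is stated in terms of
them. A reader who only wants a rate can skip them, since the same lemmas give a
constant in closed form (Corollary~\ref{cor:explicit}).

\section{Literature Review}\label{sec:2}

TR-SVR takes its gradient estimator from the SVRG method of Johnson and Zhang
\cite{johnson}. Trust-region methods whose radius is set by the norm of a
stochastic gradient were developed by Curtis, Scheinberg and Shi \cite{css} and
by Curtis and Shi \cite{cs}.

Zheng's proof \cite{zheng} follows the pattern that Reddi et al.\ \cite{reddi}
used for nonconvex SVRG. It bounds the expected decrease of one step, derives a
recursion for the squared distance to the reference point, and couples the two
in the Lyapunov function $f(x_{k,s})+\lambda_s\|x_{k,s}-x_{k,0}\|^2$, whose
weights are chosen backwards in time. The later treatment by Fang, Zheng and
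Lavaei \cite{fang} keeps this construction and then bounds $\Lambda_{\min}$ from
below to reach an explicit rate. These are the only proofs of the theorem that we
know. Our one-step estimate \eqref{eq:step} is the one in \cite{zheng}, derived
again here, and our inequality \eqref{eq:linear} is a summed counterpart of the
distance recursion. What we remove is the coupling of the two, together with the
need to estimate $\Lambda_{\min}$ afterwards.

For first-order methods, Li and Li \cite{lili} showed that the decrease of the
objective over an outer iteration can be proved without a Lyapunov function; see
also Ge et al.\ \cite{ge}. We owe that point of view to them. Their arguments
absorb the variance into the descent term, which in our notation requires
$\alpha LS/\sqrt b$ to be at most a constant. Zheng's hypotheses imply no such
bound: with $\alpha,L,S,b,z$ fixed, $\Lambda_{\min}$ tends to $\alpha/4$ as the
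curvature bounds of the objective and the model tend to zero. Absorption thus
covers only part of the theorem. We use instead the triangle inequality in mean
square followed by a discrete Gronwall comparison, both classical tools.

\section{Algorithm}\label{sec:3}

\subsection{Problem Description}

The task is to minimize a possibly nonconvex finite sum,
\[
  \min_{x\in\mathbb{R}^d} f(x)=\frac1N\sum_{i=1}^N f_i(x).
\]
Outer iterations are indexed by $k\ge0$ and inner iterations by
$s\in\{0,\dots,S-1\}$. We write $g_{k,s}=\nabla f(x_{k,s})$, and $\E_{k,s}$
denotes expectation given everything that precedes the draw of the mini-batch
$I_{k,s}$.

\subsection{Algorithm Description}

\begin{algorithm}[ht]
\caption{TR-SVR, as analyzed in \cite{zheng,fang}}\label{alg}
\begin{algorithmic}[1]
\State \textbf{Input:} $x_{0,0}$, batch size $b$, inner-loop length $S$,
       and $\alpha>0$.
\For{$k=0,1,2,\dots$}
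  \State Evaluate $g_{k,0}=\nabla f(x_{k,0})$.
  \For{$s=0,\dots,S-1$}
    \State Draw $b$ indices $I_{k,s}$ and put
      $\bar g_{k,s}=g_{k,0}+\frac1b\sum_{i\in I_{k,s}}
      \bigl(\nabla f_i(x_{k,s})-\nabla f_i(x_{k,0})\bigr)$.
    \State Put $\Delta_{k,s}=\alpha\|\bar g_{k,s}\|$ and choose a model
      Hessian $H_{k,s}$.
    \State Find $\Delta x_{k,s}$ satisfying \eqref{eq:cauchy} and put
      $x_{k,s+1}=x_{k,s}+\Delta x_{k,s}$.
  \EndFor
  \State Put $x_{k+1,0}=x_{k,S}$.
\EndFor
\end{algorithmic}
\end{algorithm}

Each step of Algorithm~\ref{alg} must be feasible and achieve the Cauchy
decrease:
\begin{equation}\label{eq:cauchy}
\begin{gathered}
  \|\Delta x_{k,s}\|\le\Delta_{k,s},\\
  \bar g_{k,s}^T\Delta x_{k,s}+\tfrac12\Delta x_{k,s}^TH_{k,s}\Delta x_{k,s}
  \le-\|\bar g_{k,s}\|\Delta_{k,s}+\tfrac12\|H_{k,s}\|\Delta_{k,s}^2 .
\end{gathered}
\end{equation}
The step $-\alpha\bar g_{k,s}$ always qualifies. The matrix $H_{k,s}$ may depend
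on the current mini-batch.

The radius $\alpha\|\bar g_{k,s}\|$ is the one used in the proofs of
\cite{zheng} and throughout \cite{fang}. The pseudocode in \cite{zheng} prints a
different rule, with three cases. Remark~\ref{rem:three} shows that the theorem
cannot refer to that rule, and gives a bound for three-case radii as well.

\section{Assumptions}\label{sec:4}

We list the assumptions of \cite{zheng} in the form in which they are used
there. We omit those we do not need, namely the conditions on $\nabla^2f$ and the
uniform bound on the variance.

\begin{assumption}\label{as:1}
There are constants $L_g,K_H>0$ such that $\nabla f$ is $L_g$-Lipschitz and
$\|H_{k,s}\|\le K_H$ for all $k,s$. Moreover, $f_{\inf}=\inf f$ is finite.
\end{assumption}

\begin{assumption}\label{as:2}
Sampling is unbiased: $\E_{k,s}[\bar g_{k,s}]=g_{k,s}$ for all $k,s$.
\end{assumption}

\begin{assumption}\label{as:3}
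There is $L>0$ such that
$\E_{k,s}\|\bar g_{k,s}-g_{k,s}\|^2\le\frac{L^2}{b}\|x_{k,s}-x_{k,0}\|^2$
for all $k,s$.
\end{assumption}

\begin{assumption}\label{as:4}
The $f_i$ are of class $C^1$, and the iterates stay in a compact set.
\end{assumption}

Assumption~\ref{as:4} serves only to make all expectations finite.
Assumptions~\ref{as:2} and~\ref{as:3} hold for uniform sampling when every
$\nabla f_i$ is $L$-Lipschitz. Indeed, $\bar g_{k,s}-g_{k,s}$ is then the average
of $b$ centered vectors, each with second moment at most
$L^2\|x_{k,s}-x_{k,0}\|^2$. Their pairwise inner products have mean zero with
replacement, and nonpositive mean without replacement.

\section{Convergence Analysis}\label{sec:5}

Assumptions~\ref{as:1}--\ref{as:4} are in force throughout. Fix $K\ge0$ and set
\[
  M=L_g+2K_H,\qquad c=\tfrac12M\alpha^2,\qquad h=\frac{\alpha L}{\sqrt b},\qquad
  e_{k,s}=\bar g_{k,s}-g_{k,s},\qquad u_{k,s}=x_{k,s}-x_{k,0}.
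\]

\subsection{Variance Reduction Properties}

For an array $v=(v_{k,s})$ of random vectors and $0\le n\le S-1$, let
\[
  \nn{v}{n}=\Bigl(\sum_{k=0}^K\sum_{s=0}^{n}\E\|v_{k,s}\|^2\Bigr)^{1/2}.
\]
This is the $L^2$ norm of the truncated array, so it obeys the triangle
inequality. The quantity to be bounded is $G=\nn{g}{S-1}^2$. Put
$r_n=\frac{L}{\sqrt b}\nn{u}{n}$. Assumption~\ref{as:2} gives
$\E[g_{k,s}^Te_{k,s}]=0$, and Assumption~\ref{as:3} gives $\nn{e}{n}\le r_n$.
Hence
\begin{equation}\label{eq:pyth}
  \nn{\bar g}{n}^2=\nn{g}{n}^2+\nn{e}{n}^2\le G+r_n^2 .
\end{equation}

\begin{lemma}[Variance Growth]\label{lem:growth}
We have $r_0=0$ and $r_{n+1}\le r_n+h\sqrt{G+r_n^2}$ for $0\le n\le S-2$.
\end{lemma}

\begin{proof}
Since $u_{k,0}=0$ and $u_{k,s+1}=u_{k,s}+\Delta x_{k,s}$, we have $r_0=0$ and
\[
  \nn{u}{n+1}=\nn{u+\Delta x}{n}\le\nn{u}{n}+\alpha\nn{\bar g}{n},
\]
where we used $\|\Delta x_{k,s}\|\le\alpha\|\bar g_{k,s}\|$. Multiply by
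$L/\sqrt b$ and apply \eqref{eq:pyth}.
\end{proof}

\subsection{Expected Decrease Properties}

\begin{lemma}[Total Decrease]\label{lem:decrease}
We have $\frac\alpha2G-c\,(G+r_{S-1}^2)\le\E[f(x_{0,0})]-f_{\inf}$.
\end{lemma}

\begin{proof}
Consider one step and drop its indices. By \eqref{eq:cauchy},
\[
  \bar g^T\Delta x\le(-\alpha+K_H\alpha^2)\|\bar g\|^2,\qquad
  -e^T\Delta x\le\alpha\|e\|\|\bar g\|
  \le\tfrac\alpha2\bigl(\|e\|^2+\|\bar g\|^2\bigr).
\]
As $\nabla f$ is $L_g$-Lipschitz, it follows that
\begin{equation}\label{eq:step}
  f(x+\Delta x)-f(x)\le(\bar g-e)^T\Delta x+\tfrac{L_g}2\|\Delta x\|^2
  \le-\tfrac\alpha2\bigl(\|\bar g\|^2-\|e\|^2\bigr)+c\|\bar g\|^2 .
\end{equation}
Sum over all $(K+1)S$ steps and take expectations. The left side telescopes to
at least $f_{\inf}-\E[f(x_{0,0})]$. By \eqref{eq:pyth} with $n=S-1$, the right
side sums to at most $-\frac\alpha2G+c\,(G+r_{S-1}^2)$.
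\end{proof}

It remains to read off Zheng's constant. For any $z>0$, write
$a=\alpha^2+\alpha/z$ and $\rho=1+\alpha z+aL^2/b$. The constant is defined by
\begin{equation}\label{eq:lambda}
  \lambda_S=0,\qquad
  \lambda_s=\rho\lambda_{s+1}+\frac{cL^2}{b},\qquad
  \Lambda_s=\frac\alpha4-a\lambda_{s+1},\qquad
  \Lambda_{\min}=\min_{0\le s<S}\Lambda_s .
\end{equation}
In \cite{zheng} these definitions occur inside the proof, where $\Lambda_s$ is
misprinted as $\lambda_s$ and $\lambda_S=0$ is left implicit (it is stated in
\cite{fang}). The two conditions below also come from that proof, which invokes
a lemma requiring $\alpha\le1/(2M)$ and then divides by $\Lambda_{\min}$.

\begin{theorem}[Global Convergence]\label{thm:main}
Let $\alpha\le1/(2M)$ and $\Lambda_{\min}>0$. For every $K\ge0$, the iterates of
Algorithm~\ref{alg} satisfy
\begin{equation}\label{eq:main}
  \E\left[\frac1{(K+1)S}\sum_{k=0}^K\sum_{s=0}^{S-1}\|\nabla f(x_{k,s})\|^2\right]
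  \le\frac{\E[f(x_{0,0})]-f_{\inf}}{(K+1)S\,\Lambda_{\min}} .
\end{equation}
\end{theorem}

\begin{proof}
Square the inequality of Lemma~\ref{lem:growth}, using
$(p+q)^2\le(1+\alpha z)p^2+(1+\frac1{\alpha z})q^2$:
\begin{equation}\label{eq:linear}
  r_{n+1}^2\le\rho\,r_n^2+\frac{aL^2}{b}\,G .
\end{equation}
By \eqref{eq:lambda}, the sequence $aG\lambda_{S-n}/c$ vanishes at $n=0$ and
satisfies this recursion with equality. Thus $c\,r_{S-1}^2\le a\lambda_1G$. Since
$c\le\alpha/4$, Lemma~\ref{lem:decrease} gives
\[
  \E[f(x_{0,0})]-f_{\inf}\ge\bigl(\tfrac\alpha4-a\lambda_1\bigr)G
  =\Lambda_0G\ge\Lambda_{\min}G. \qedhere
\]
\end{proof}

\subsection{Further Consequences}

The proof of the theorem is complete. The two lemmas also give a rate that makes
no reference to \eqref{eq:lambda}.

\begin{corollary}[Explicit Constant]\label{cor:explicit}
The bound \eqref{eq:main} holds with $\Lambda_{\min}$ replaced by
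\[
  \Lambda_*=\frac\alpha2\Bigl(1-M\alpha\cosh^2\bigl((S-1)h\bigr)\Bigr)
\]
whenever $\Lambda_*>0$. If $\alpha\le1/(4M)$ and $(S-1)h\le1/2$, then
$\Lambda_*\ge\alpha/4$.
\end{corollary}

\begin{proof}
By convexity, $\sinh t+h\cosh t\le\sinh(t+h)$ for $t\ge0$.
Lemma~\ref{lem:growth} and induction therefore give
\begin{equation}\label{eq:sinh}
  r_n\le\sqrt G\,\sinh(nh),\qquad 0\le n\le S-1 .
\end{equation}
Insert this in Lemma~\ref{lem:decrease}. The last claim holds because
$\cosh^2(1/2)<2$.
\end{proof}

For example, take $S=\lfloor N^{1/3}\rfloor$, $b=S^2$ and
$\alpha=\min\{1/(4M),1/(2L)\}$. An outer iteration then costs at most $3N$
component gradients, so $O(N+N^{2/3}/\epsilon)$ of them bring the left side of
\eqref{eq:main} below $\epsilon$. This is the sample complexity of
\cite[Corollary 4.6]{fang}.

\begin{remark}[Three-Case Radii]\label{rem:three}
For parameters $\eta_1\ge\eta_2>0$, the pseudocode in \cite{zheng} starts from a
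radius $\Delta_0$. It then assigns to a gradient norm $\gamma$ the radius
$\eta_1\alpha\gamma$, $\alpha$ or $\eta_2\alpha\gamma$, according as $\gamma$
lies below, in or above $[1/\eta_1,1/\eta_2]$. For this rule \eqref{eq:main} is
false, because $\Lambda_{\min}$ does not involve $\Delta_0,\eta_1,\eta_2$. To see
this, take $f(x)=x^2/2$, $x_{0,0}=1$, $N=b=S=1$, $H_{k,s}=0$, $K_H=1/2$,
$\alpha=1/4$ and $K=15$. The right side of \eqref{eq:main} is $1/2$, while the
left side tends to $1$ as $\Delta_0,\eta_1\to0$.

A bound with a different constant does hold when the rule is applied to
$\gamma=\|\bar g_{k,s}\|$, as in \cite{css}. In that case
$\Delta_{k,s}=\tau\|\bar g_{k,s}\|$ for a random
$\tau\in[\eta_2\alpha,\eta_1\alpha]$. Lemma~\ref{lem:growth} uses only an upper
bound on the step length, so \eqref{eq:sinh} holds with $\eta_1h$ in place of
$h$. The pathwise estimate \eqref{eq:step} holds with $\tau$ and $M\tau^2/2$ in
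place of $\alpha$ and $c$. If $\eta_1\alpha\le1/(2M)$, its right side is at most
$-\frac{\eta_2\alpha}4\|\bar g\|^2+\frac{\eta_1\alpha}2\|e\|^2$. Summing, and
using $\nn{\bar g}{S-1}^2\ge G$ and $\nn{e}{S-1}\le r_{S-1}$, we obtain
\eqref{eq:main} with the constant
$\frac\alpha4\bigl(\eta_2-2\eta_1\sinh^2((S-1)\eta_1h)\bigr)$ whenever this is
positive.
\end{remark}

\begin{thebibliography}{9}

\bibitem{css}
F.~E. Curtis, K.~Scheinberg and R.~Shi.
A stochastic trust region algorithm based on careful step normalization.
\emph{INFORMS Journal on Optimization}, 1(3):200--220, 2019.

\bibitem{cs}
F.~E. Curtis and R.~Shi.
A fully stochastic second-order trust region method.
\emph{Optimization Methods and Software}, 37(3):844--877, 2022.

\bibitem{fang}
Y.~Fang, X.~Zheng and J.~Lavaei.
TRSVR: An adaptive stochastic trust-region method with variance reduction.
arXiv:2601.14647, 2026.

\bibitem{ge}
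R.~Ge, Z.~Li, W.~Wang and X.~Wang.
Stabilized SVRG: Simple variance reduction for nonconvex optimization.
arXiv:1905.00529, 2019.

\bibitem{johnson}
R.~Johnson and T.~Zhang.
Accelerating stochastic gradient descent using predictive variance reduction.
In \emph{Advances in Neural Information Processing Systems}, 2013.

\bibitem{lili}
Z.~Li and J.~Li.
A simple proximal stochastic gradient method for nonsmooth nonconvex optimization.
In \emph{Advances in Neural Information Processing Systems}, 2018.
arXiv:1802.04477.

\bibitem{reddi}
S.~J. Reddi, A.~Hefny, S.~Sra, B.~P\'oczos and A.~Smola.
Stochastic variance reduction for nonconvex optimization.
In \emph{International Conference on Machine Learning}, pages 314--323, 2016.

\bibitem{zheng}
X.~Zheng.
Trust-region stochastic optimization with variance reduction technique.
arXiv:2412.00673, 2024.

\end{thebibliography}

\end{document}
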